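# Estimating the case fatality rate from a single database with unknown entry delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Deaths reach a surveillance database some time after they occur, so a low count of recent deaths may reflect either a milder disease or a backlog. The usual corrections need the dates of entry, or earlier copies of the database. In this work it is shown that the case fatality rate can be estimated from one copy that holds only dates of confirmation and death. The daily fatality rates may vary freely, and the distributions of the time to death and of the entry delay are both unknown.

For bounded entry delays, an asymptotically normal estimator that attains the information bound is given, with confidence intervals. For general entry delays, the minimax error is determined up to constants, at every sample size, for every bound on the tail of the delay and every case curve whose daily growth factors are bounded above and below. Under exponential growth, the parametric rate is attainable only if the entry delay is bounded. With growth rate $\rho$, tail rate $\theta$ and $r$ confirmed cases, the optimal error is of order $r^{-\theta/(\rho+2\theta)}\log r$. The logarithm is exactly the cost of not knowing the distribution of the time to death.

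## 1 Introduction

The severity of a new disease has to be judged from the records available on the day. A common measure is $cfr(t)$, the probability of eventually dying from the disease for a person drawn at random from those confirmed by day $t$. Dividing deaths by cases underestimates it, because some of the fatal cases are still alive.

Garske et al. (2009) correct for this using the distribution $F$ of the time from confirmation to death. Alvarez, Fragalá and Valdora (2021) give an estimator $CFR(t)$ that, for known $F$, is unbiased even when the fatality rate changes daily. Goldwasser et al. (2025) estimate changing rates from aggregate counts by deconvolution.

Alvarez et al. also report a second obstacle. Their estimates for Argentina in 2020 were computed from the database of April 2021. On databases published in June 2020 the estimators did worse, since many people who had already died were not yet listed as dead. They leave this problem open and suggest nowcasting.

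Nowcasting learns the entry delay from the dates on which past events were entered; see Lawless (1994), Höhle and an der Heiden (2014) and Bastos et al. (2019). Survival analysis with delayed ascertainment uses similar information (Hu and Tsiatis, 1996). If these dates are not published, they must be rebuilt from successive copies of the database, and Alvarez et al. note that they did not have the full series. Reich et al. (2012) and Angelopoulos et al. (2020) allow unknown reporting rates that change in time, but estimate relative fatality between groups.

This work asks how well $cfr(t)$ can be estimated from the database of day $t$ alone, without observing a single entry delay. The task is possible because a change in fatality affects the people *confirmed* on a given day, whereas a backlog affects the people who *died* on a given day. The variability of the time to death separates the two groups.

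In other words, the records follow an age–period–cohort model whose period effect is the completeness of the database. Such models are known to determine each effect up to a log-linear trend (Kuang, Nielsen and Nielsen, 2008). Martínez Miranda, Nielsen and Nielsen (2015) develop likelihood inference for them on a fixed array. Mammen et al. (2021) fix the trend by taking the period effect to be constant on an interval. Theorem 1 below adapts these ideas to bounded entry delays.

The main result, Theorem 2, does not need any day to be complete. The trend is then not identified, and the days that are nearly complete may be those with the fewest cases. The theorem gives the resulting minimax error in terms of an explicit convex program. Its proof uses the duality of Donoho and Liu (1991) and Donoho (1994) for linear functionals, and a one-step correction with sample splitting as in Schick (1986). The additional work is to handle a nonlinear functional, one nuisance parameter per day, and daily counts that need not be large. To our knowledge, neither this use of a single database nor these rates have appeared before.

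## 2 Proposed estimators

### 2.1 Main definitions and notation

The notation extends that of Alvarez et al.:

- $c_d$ is the non-random number of cases confirmed on day $d$, and $r_t=c_0+\dots+c_t$.
- $p_d$ is the probability that a case confirmed on day $d$ dies from the disease.
- $f_j$ is the probability that a fatal case dies $j$ days after confirmation, and $F$ is the corresponding distribution function.
- $G$ is the distribution function of the number of days from a death to its entry. Thus $g_s=G(t-s)$ is the probability that a death on day $s$ is in the database of day $t$.
- $Y_{d,s}$ is the number of people in that database who were confirmed on day $d$ and are listed as having died on day $s$.

Cases are independent, and the entry delay is independent of the dates of confirmation and death. The object of estimation is
$$cfr(t)=\frac1{r_t}\sum_{d=0}^t c_dp_d .$$

The following assumptions are made.

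**B1:** $F$ is concentrated on $\{0,\dots,b\}$ with $b\ge1$, and $f_j\ge D$ there, where $0<D<1/(b+1)$.

**B2:** $I\le p_d\le S$ for all $d$, where $0<I<S<1$.

**B3:** $c_d\ge3$ and $\kappa^{-1}\le c_{d+1}/c_d\le\kappa$ for all $d$.

**B4:** $G(0)\ge e^{-\Gamma}$, where $\Gamma>0$.

The number $b$ plays the role of $t_{back}$ in Alvarez et al. For $d\le s\le\min(d+b,t)$, a case confirmed on day $d$ is counted in $Y_{d,s}$ with probability
$$q_{d,s}=p_d\,f_{s-d}\,g_s .$$
Put $M_d=\sum_sY_{d,s}$ and $\pi_d=\sum_sf_{s-d}g_s$, so that $M_d$ is binomial with parameters $c_d$ and $p_d\pi_d$.

On these data, $CFR(t)=r_t^{-1}\sum_dM_d/F(t-d)$. Since $\pi_d\le F(t-d)$ and $\pi_t=F(0)G(0)$,
$$cfr(t)-\mathbb E\,CFR(t)\ \ge\ \frac{c_t}{r_t}\,p_t\,(1-G(0)). \tag{1}$$
This bias does not vanish while the epidemic grows exponentially.

The correction rests on the identity
$$\frac{q_{v-1,v}}{q_{v-1,v-1}}=\lambda\,\frac{g_v}{g_{v-1}},\qquad \lambda=\frac{f_1}{f_0}, \tag{2}$$
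in which the fatality rate has cancelled. For example, suppose that $\lambda=1$ and that yesterday's cases show 100 deaths dated yesterday and 40 dated today. Then today's records are about 40% as complete as yesterday's. In general, two consecutive complete days determine $\lambda$, and (2) then determines every $g_s$.

### 2.2 An estimator for bounded entry delays

Suppose that $G(L)=1$ for a known $L\ge1$. Let $\eta\in\mathbb R^{b+L}$ consist of $\log(f_j/f_0)$ for $1\le j\le b$ and $\log g_s$ for $t-L<s\le t$. A listed death among the cases of day $d$ has date $s$ with probability
$$P_d(s)=f_{s-d}\,g_s/\pi_d\ \propto\ \exp(\eta^{\top}z_{d,s}),$$
where the vector $z_{d,s}$ holds the indicators of the delay $s-d$ and of the date $s$.

Let $\hat\eta$ maximize the concave function $\ell(\eta)=\sum_{d,s}Y_{d,s}\log P_d(s)$ over $\mathbb R^{b+L}$, with $\hat\eta=0$ if there is no maximizer. This amounts to a Poisson regression of $Y_{d,s}$ on the three factors $d$, $s-d$ and $s$. With $\hat\pi_d=\pi_d(\hat\eta)$, the proposed estimator is
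$$CFR_L(t)=\frac1{r_t}\sum_{d=0}^t\frac{M_d}{\hat\pi_d}.$$

Let $\Sigma_d$ be the covariance matrix of $z_{d,s}$ under $P_d$, and define
$$J=\sum_dc_dp_d\pi_d\Sigma_d,\qquad h=\sum_dc_dp_d\nabla_\eta\log\pi_d,$$
$$V_t=\sum_{d=0}^t\frac{c_dp_d(1-p_d\pi_d)}{\pi_d}+h^{\top}J^{-1}h. \tag{3}$$
Let $\hat V_t$ be obtained by substituting $\hat\eta$ and $\hat p_d=M_d/(c_d\hat\pi_d)$. All proofs are in the Appendix.

**Theorem 1.** Assume B1 to B4 and $G(L)=1$, and suppose that $c_t\to\infty$. Then, as $t\to\infty$:

*(i)* $r_t\,(CFR_L(t)-cfr(t))/\sqrt{V_t}$ converges in distribution to $N(0,1)$, and $\hat V_t/V_t\to1$ in probability.

*(ii)* $V_t/r_t^2$ is the Cramér–Rao information bound for $cfr(t)$ in the model with free parameters $p_0,\dots,p_t$ and $\eta$.

An asymptotic confidence interval is therefore $CFR_L(t)\pm z_{1-\alpha/2}\hat V_t^{1/2}/r_t$. The first term of (3) gives the variance of Alvarez et al., with $\pi_d$ in place of $F(t-d)$. The second is the cost of estimating $F$ and $G$. The proof does not use the monotonicity of $g_s$, so completeness may also depend on weekends and holidays.

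Exact unbiasedness cannot be retained. The expectation of any statistic is a polynomial in $(p_t,g_t)$. If it equalled $cfr(t)$ on an open set of these values, it would also do so at $g_t=0$, where the law of the data does not depend on $p_t$.

### 2.3 Entry delays of arbitrary length

Suppose now that only a bound on the tail of $G$ is available. Let $\tau:\mathbb N_0\to[0,\Gamma]$ be nonincreasing, and assume
$$G(u)\ge e^{-\tau(u)}\quad\text{for all }u. \tag{4}$$
The minimax error is
$$R_t=\inf_{\hat C}\ \sup\ \big\{\mathbb E(\hat C-cfr(t))^2\big\}^{1/2}.$$
The infimum is over all estimators, possibly randomized, based on the database of day $t$. The supremum is over all $F$, $(p_d)$ and $G$ satisfying B1, B2 and (4). Let $R_t^0$ be the same quantity when $F$ is a known distribution satisfying B1.

For $x=(x_0,\dots,x_t)$, write
$$X_s=x_0+\dots+x_s,\qquad [x]=\min_{\beta\in\mathbb R}\Big\{\sum_{v=1}^tc_v(x_v-\beta)^2\Big\}^{1/2}.$$
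The true parameter corresponds to the vector $x^*\ge0$ with $X_s^*=-\log g_s$. Consider the compact convex set
$$\mathcal C=\{x\ge0:\ X_s\le\tau(t-s)\text{ for all }s,\ \ [x]\le1\}.$$
It describes the backlogs that are allowed by (4) and that cannot be reliably detected. The constant $\beta$ is the part of a backlog that can be disguised as a change in $F$.

For $w=(w_0,\dots,w_t)\ge0$ put
$$\Omega(w)=\max_{x\in\mathcal C}\sum_{s=0}^tw_sX_s,\qquad \Omega_t=\Omega(c_0,\dots,c_t).$$
Let $\Omega_t^0$ be defined in the same way, with $\beta$ fixed at $0$.

**Theorem 2.** There is a constant $K$, depending only on $b,D,I,S,\kappa$ and $\Gamma$, such that for all $t\ge b$, all case curves satisfying B3 and all $\tau$:

*(i)* $\displaystyle \frac1K\,\frac{\sqrt{r_t}+\Omega_t}{r_t}\ \le\ R_t\ \le\ K\,\frac{\sqrt{r_t}+\Omega_t}{r_t}.$

*(ii)* The same inequalities hold with $R_t^0$ and $\Omega_t^0$.

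Note that $\Omega_t$ depends only on the case curve and on $\tau$, so it can be computed before looking at any death.

### 2.4 An estimator that attains the minimax rate

Lemma 1 in the Appendix associates with each $w\ge0$ coefficients $a_1(w),\dots,a_t(w)$ that sum to zero and for which $\sum_va_v(w)x_v^*$ approximates $\sum_sw_sX_s^*$. Let $H(n)=1+\frac12+\dots+\frac1n$, with $H(0)=0$.

From the cases of each day $d$, reserve one case and form two further disjoint groups, each of size $n_d=\lfloor(c_d-1)/2\rfloor\ge c_d/4$. This is done without regard to outcomes.

**Step 1.** Among the reserved cases of days $0,\dots,t-1$, let $B_j$ be the number listed as dying $j$ days after confirmation. Let $\hat\lambda$ be the projection of $(B_1+1)/(B_0+1)$ onto $[D,1/D]$.

**Step 2.** In group $k\in\{1,2\}$ of day $v-1$, independently keep each listed same-day death with probability $D\hat\lambda$ and each listed next-day death with probability $D$. If $N_{v,0}^k$ and $N_{v,1}^k$ are the numbers kept, put
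$$Z_v^k=H(N_{v,0}^k)-H(N_{v,1}^k),\qquad \Lambda^k(w)=\sum_{v=1}^ta_v(w)Z_v^k .$$
The thinning balances the two counts, so that their small-sample biases nearly cancel.

**Step 3.** Let $\tilde X_s$ be the projection of $\Lambda^1(e_s)$ onto $[0,\Gamma]$, where $e_s$ is the $s$-th unit vector.

**Step 4.** For a set $A$ of cells $(d,s)$, let $T(A)=\sum_{(d,s)\in A}c_dp_df_{s-d}$ be the expected number of deaths in $A$, whether entered or not. With $Y^1_{d,s}$ denoting the counts in group 1, put
$$y_s=\sum_{d:(d,s)\in A}\frac{c_d}{n_d}Y^1_{d,s},\qquad w_s=y_se^{\tilde X_s},\qquad \hat T(A)=\sum_sw_s(1-\tilde X_s)+\Lambda^2(w).$$

**Step 5.** Let $A_1$ be the set of cells with $s=d$, let $A_2$ be the set of cells with $d\le t-b$, and let $A_3=A_1\cap A_2$. Let $\bar T_i$ be the projection of $\hat T(A_i)$ onto $[DI\,r_{t-b},\,r_t]$. The estimator is
$$CFR_\tau(t)=\frac{\bar T_1\,\bar T_2}{r_t\,\bar T_3}.$$

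This estimator attains the upper bound in Theorem 2(i).

## 3 Growth scenarios

In this section the error is evaluated for several kinds of epidemic. The symbol $\asymp$ means that the ratio of the two sides stays between positive constants for large values of the index.

**Corollary.** Fix $\tau$ and a sequence $(c_d)$ satisfying B3.

*(i)* $R_t\to0$ if and only if $\tau(u)\to0$. If $\tau(u)=0$ for some $u$, then $R_t\asymp r_t^{-1/2}$.

*(ii)* If $c_d\asymp e^{\rho d}$ with $\rho>0$, and $\tau(u)>0$ for every $u$, then $\sqrt{r_t}\,R_t^0\to\infty$ and $\sqrt{r_t}\,R_t\to\infty$.

*(iii)* If $c_d\asymp e^{\rho d}$ and $\tau(u)=\Gamma e^{-\theta u}$ with $\rho,\theta>0$, then
$$R_t\asymp r_t^{-\theta/(\rho+2\theta)}\log r_t,\qquad R_t^0\asymp r_t^{-\theta/(\rho+2\theta)}.$$

*(iv)* If $c_d\asymp d^{\nu}$ and $\tau(u)=\Gamma(1+u)^{-\theta}$ with $\theta>1$ and $0<\nu<2\theta+1$, then
$$R_t\asymp R_t^0\asymp r_t^{-1/2}\max\Big\{1,\ t^{(3\nu-2\theta-1)/(4\theta+2)}\Big\}.$$

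By (i), one database suffices for consistency under any tail bound that tends to zero, however slowly. In contrast, (1) shows that $CFR(t)$ is inconsistent under exponential growth whenever $G(0)<1$.

Parts (ii) and (iii) show the limits of the correction. For instance, if cases double in the time that the backlog takes to halve, the best possible error is of order $r_t^{-1/3}\log r_t$.

In (iv), the parametric rate holds exactly when $3\nu\le2\theta+1$. The bias (1) of the uncorrected estimator already exceeds that rate when $\nu>1$.

## 4 Concluding remarks

The dates of confirmation and death in a database carry enough information to correct the case fatality rate for entry delays that were never recorded. Efficient confidence intervals were obtained for bounded delays, and the optimal order of the error was found for every tail bound.

Some limitations should be mentioned. First, $F$ is the same for all days, and entry depends only on the date of death. A real shock that changed mortality on a calendar day, for all patients alike, would be mistaken for a change in completeness. Second, $L$ or $\tau$ must be supplied. Some assumption of this kind is necessary for uniform guarantees, by part (i) of the Corollary. Third, the constants in Theorem 2 are not sharp, and $CFR_\tau(t)$ discards data in order to simplify its analysis. The estimator intended for practice is $CFR_L(t)$. Its behaviour on simulated and real databases has not been studied here.

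## Appendix

### A Proofs

Two standard results are recalled first.

**Two-point bound** (Le Cam; see Tsybakov, 2009, Chapter 2). Suppose that two laws have Kullback–Leibler divergence at most $1/2$, and that a real parameter differs between them by $\delta$. Then every estimator has root mean squared error at least $\delta/4$ under one of them.

**Concave maximization** (Hjort and Pollard, 1993). Suppose that random concave functions on $\mathbb R^m$ equal $y^{\top}U_t-|y|^2/2+o_p(1)$ for each $y$, where $U_t=O_p(1)$. Then their maximizers exist with probability tending to one and equal $U_t+o_p(1)$.

Below, $\|\cdot\|_m$ is the $L^m$ norm. The letter $K$ denotes a constant that may change from line to line and depends only on $b,D,I,S,\kappa,\Gamma$. In the proof of Theorem 1 it may also depend on $L$.

**Proof of Theorem 1.** *(i)* Let $t\ge L+b$. Call a day old if $d\le t-L-b$, and recent otherwise. For old days, $\pi_d=1$ for every $\eta$, and $\Sigma_d$ does not depend on $d$. There are $L+b$ recent days. By B3, their sizes and that of the last old day are within a factor $K$ of $c_t$. The first two derivatives of $\log\pi_d$ are bounded, so $|h|\le Kc_t$.

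Take a direction with coordinates $(\varphi_j,\psi_s)$, and set $\varphi_0=0$ and $\psi_s=0$ for $s\le t-L$. The quadratic form of $J$ in this direction is
$$\sum_dc_dp_d\pi_d\operatorname{Var}_{P_d}(\varphi_{s-d}+\psi_s).$$
All the $P_d(s)$ are at least $1/K$. Hence the last old day contributes at least $c_t\max_j\varphi_j^2/K$. For $t-L<v\le t$, day $v-1$ contributes at least $c_t(\varphi_1+\psi_v-\psi_{v-1})^2/K$. These terms control every coordinate, so the smallest eigenvalue of $J$ is at least $c_t/K$.

The Hessian of $-\ell$ is $\sum_dM_d\Sigma_d$. The total of the old $M_d$, and each recent $M_d$, equals its mean times $1+o_p(1)$. Moving $\eta$ by $o(1)$ multiplies every $P_d(s)$ by $1+o(1)$, and therefore does the same to every quadratic form $\Sigma_d$. Thus the Hessian is $(1+o_p(1))J$, as a quadratic form, on shrinking neighbourhoods of $\eta$.

The score $\dot\ell$ has mean zero given $(M_d)$, and its covariance is $J$. The concave maximization result, applied to $y\mapsto\ell(\eta+J^{-1/2}y)-\ell(\eta)$, gives
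$$J^{1/2}(\hat\eta-\eta)=J^{-1/2}\dot\ell+o_p(1),\qquad |\hat\eta-\eta|=O_p(c_t^{-1/2}).$$

For recent days, $M_d/\pi_d=c_dp_d+O_p(\sqrt{c_t})$. Expanding $1/\hat\pi_d$ for those days yields
$$r_t\,(CFR_L(t)-cfr(t))=\sum_d\Big(\frac{M_d}{\pi_d}-c_dp_d\Big)-h^{\top}J^{-1}\dot\ell+o_p(\sqrt{c_t}).$$
The two leading terms are uncorrelated, so together they have variance $V_t\ge I(1-S)r_t$. They form a sum of $r_t$ independent centred variables, one per case. These variables are uniformly bounded, because $|J^{-1}h|\le K$. Lindeberg's theorem gives the normal limit.

The first term of $\hat V_t$ is $\sum_dM_d(1-M_d/c_d)/\hat\pi_d^2$. With $\pi_d$ in place of $\hat\pi_d$, its bias is $O(t)$, which is $o(r_t)$ since $c_t\to\infty$. Its variance is $O(r_t)$, because $m\mapsto m(1-m/c_d)$ is 1-Lipschitz on $[0,c_d]$. Moreover, $\max_d|\hat\pi_d/\pi_d-1|=o_p(1)$.

Finally, $\hat J=(1+o_p(1))J$ and $\hat h=h+o_p(c_t)$, so the second term of (3) is estimated with error $o_p(c_t)$. Hence $\hat V_t/V_t\to1$ in probability.

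*(ii)* Use the parameters $\mu_d=p_d\pi_d$ and $\eta$. The likelihood factors into binomial likelihoods for the $\mu_d$ and the conditional likelihood $e^{\ell(\eta)}$. The information matrix is therefore block diagonal, with blocks $c_d/(\mu_d(1-\mu_d))$ and $J$. The function $r_t\,cfr(t)=\sum_dc_d\mu_d/\pi_d(\eta)$ has derivatives $c_d/\pi_d$ and $-h$, which gives (3). ∎

The proof of Theorem 2 needs three lemmas. The first is the duality argument for linear functionals.

**Lemma 1.** For each $w\ge0$ there are $a_1,\dots,a_t$ such that $\sum_va_v=0$, $\sum_va_v^2/c_v\le\Omega(w)^2$, and
$$\Big|\sum_{s=0}^tw_sX_s-\sum_{v=1}^ta_vx_v\Big|\le\Omega(w)$$
for every $x\ge0$ with $X_s\le\tau(t-s)$ for all $s$.

*Proof.* Let $\mathcal A$ be the set of $a$ satisfying the first two conditions, and let
$$\mathcal B=\{x:\ |x_0|+\dots+|x_s|\le\tau(t-s)\text{ for all }s\}.$$
Both sets are compact, convex and symmetric. By the Cauchy–Schwarz inequality, $\max_{a\in\mathcal A}\sum_va_vx_v=\Omega(w)[x]$. The maximum is attained with $a_v$ proportional to $c_v(x_v-\beta)$, where $\beta$ is the minimizer in $[x]$. The minimax theorem then gives
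$$\min_{a\in\mathcal A}\max_{x\in\mathcal B}\Big(\sum_sw_sX_s-\sum_va_vx_v\Big)=\max_{x\in\mathcal B}\Big(\sum_sw_sX_s-\Omega(w)[x]\Big).$$

Let $|x|$ be the vector of absolute values. Since $\big||x_v|-|\beta|\big|\le|x_v-\beta|$, we have $[\,|x|\,]\le[x]$. Therefore $|x|/\max(1,[x])\in\mathcal C$ for every $x\in\mathcal B$, and so $\sum_sw_sX_s\le\Omega(w)\max(1,[x])$. The right side of the display is thus at most $\Omega(w)$. The symmetry of $\mathcal B$ gives the bound in absolute value. ∎

The second lemma will show that linearizing $e^{X_s}$ costs no more than the linear problem itself.

**Lemma 2.** Let $m_s=\Omega(e_s)=\max_{x\in\mathcal C}X_s$. Then $\sum_sc_sm_s^2\le4\Gamma\,\Omega_t$.

*Proof.* For $k\ge1$, let $s_k$ be the first day with $m_{s_k}>\Gamma2^{-k}$, and let $x^{(k)}\in\mathcal C$ attain $m_{s_k}$. If there is no such day, take $x^{(k)}=0$. The vector $x=\sum_{k\ge1}2^{-k}x^{(k)}$ belongs to $\mathcal C$.

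If $\Gamma2^{-k}<m_s\le\Gamma2^{1-k}$, then $s\ge s_k$ and
$$X_s\ge2^{-k}X^{(k)}_{s_k}\ge\Gamma4^{-k}\ge\frac{m_s^2}{4\Gamma}.$$
This covers every $s$ with $m_s>0$. Multiplying by $c_s$ and summing proves the lemma. ∎

**Lemma 3.** Let $B$ be a sum of independent Bernoulli variables, with mean $\mu\ge\mu_0>0$.

*(i)* Both $\|\log(B+1)-\log\mu\|_4$ and $\|H(B)-\mathbb EH(B)\|_4$ are at most $K_0\,\mu^{-1/2}$, where $K_0$ depends only on $\mu_0$.

*(ii)* If $B$ is binomial with parameters $n$ and $q$, the derivative of $\mathbb EH(B)$ with respect to $\log q$ is $1-(1-q)^n$.

*Proof.* *(i)* Let $P$ be Poisson with mean $\mu$. Then $\mathbb Ee^{-yB}\le\mathbb Ee^{-yP}$ for $y\ge0$. Integrating against $y^3e^{-y}/6$ gives
$$\mathbb E(B+1)^{-4}\le\mathbb E(P+1)^{-4}\le\mathbb E\frac{24}{(P+1)(P+2)(P+3)(P+4)}\le\frac{24}{\mu^4}.$$

Put $\xi=(B+1)/\mu$, so that $\mathbb E\xi^{-4}\le24$. Rosenthal's inequality gives $\mathbb E(\xi-1)^8=O(\mu^{-4})$. The first bound follows from $|\log\xi|\le|\xi-1|/\sqrt\xi$ and the Cauchy–Schwarz inequality. The second follows from the first, because $H(n)-\log(n+1)$ is within $1/(n+1)$ of Euler's constant.

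*(ii)* Let $B'$ be binomial with parameters $n-1$ and $q$. The derivative with respect to $q$ is $n\,\mathbb E(B'+1)^{-1}=(1-(1-q)^n)/q$. ∎

**Proof of Theorem 2.** *(i) Lower bound.* Let $x\in\mathcal C$ attain $\Omega_t$, and let $\beta$ attain $[x]$. Since $\beta$ is a weighted mean of $x_1,\dots,x_t$, it lies in $[0,\Gamma]$.

The first parameter point is $p_d=p=(I+S)/2$, $f_j=1/(b+1)$ and $g_s=1$. For $0<\varepsilon\le1$, the second is
$$g'_s=e^{-\varepsilon X_s},\qquad f'_j=\frac{f_je^{\varepsilon\beta j}}{\zeta},\qquad p'_d=p\,\zeta\exp\Big(\varepsilon X_d+\frac{\varepsilon}{\sqrt{r_t}}\Big),$$
where $\zeta=\sum_jf_je^{\varepsilon\beta j}\ge1$.

Setting $G'(u)=g'_{t-u}$ for $u\le t$, and $G'(u)=1$ afterwards, gives a distribution function that satisfies (4). Assumptions B1 and B2 hold if $\varepsilon\le1/K$. The two values of $cfr(t)$ differ by at least $p\,\varepsilon(\Omega_t+\sqrt{r_t})/r_t$.

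The cell probabilities satisfy
$$\log\frac{q'_{d,s}}{q_{d,s}}=\frac{\varepsilon}{\sqrt{r_t}}-\varepsilon\sum_{v=d+1}^s(x_v-\beta),$$
and these logarithms are bounded by $K$. Under the first point, each of the at most $b+2$ outcomes of a case has probability at least $1/K$. Bound the divergence of each case by its $\chi^2$ divergence and sum over cases. By B3, the total is at most
$$K\varepsilon^2\sum_{d=0}^tc_d\Big\{\frac1{r_t}+\sum_{v=d+1}^{\min(d+b,t)}(x_v-\beta)^2\Big\}\le K\varepsilon^2\big(1+b\kappa^b[x]^2\big).$$
This is at most $1/2$ for a small constant $\varepsilon$, and the two-point bound applies.

*Upper bound.* The steps of Section 2.4 are examined in order.

*Step 1.* Put $\Delta=\log(\hat\lambda/\lambda)$. Both $\mathbb EB_0$ and $\mathbb EB_1$ are at least $t/K$. By (2), the ratio $\mathbb EB_1/(\lambda\,\mathbb EB_0)$ is a weighted mean of the numbers $e^{-x_v^*}$, with weights at most $K/t$. Since $\sum_vx_v^*\le\Gamma$, Jensen's inequality places its logarithm in $[-K/t,0]$. As $\lambda\in[D,1/D]$, Lemma 3(i) gives
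$$\|\Delta\|_4\le K/\sqrt t. \tag{A-1}$$

*Step 2.* Condition on the reserved cases. The $Z_v^k$ are then independent. The counts $N^k_{v,0}$ and $N^k_{v,1}$ are binomial with $n_{v-1}$ trials. Their success probabilities are at least $q_*=D^3Ie^{-\Gamma}$, and by (2) the logarithm of their ratio is $x_v^*+\Delta$. Lemma 3(ii) and the mean value theorem give
$$\mathbb EZ_v^k=(x_v^*+\Delta)(1-\delta_v),\qquad 0\le\delta_v\le(1-q_*)^{n_{v-1}}\le Kc_v^{-1/2}.$$
Since $\sum_va_v=0$,
$$\sum_va_v(Z_v^k-x_v^*)=\sum_va_v(Z_v^k-\mathbb EZ_v^k)-\sum_va_v\delta_v(x_v^*+\Delta).$$

Independent centred variables satisfy $\|\sum_v\xi_v\|_4^4\le3(\sum_v\|\xi_v\|_4^2)^2$. By Lemma 3(i), the first sum on the right therefore has $L^4$ norm at most $K(\sum_va_v^2/c_v)^{1/2}$. By the Cauchy–Schwarz inequality, the second is at most $K(\sum_va_v^2/c_v)^{1/2}(\Gamma+\sqrt t\,|\Delta|)$ in absolute value.

Together with Lemma 1, this shows that for every fixed $w\ge0$, conditionally on the reserved cases,
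$$\Big\|\Lambda^k(w)-\sum_sw_sX_s^*\Big\|_4\le K\,\Omega(w)\,\big(1+\sqrt t\,|\Delta|\big). \tag{A-2}$$

*Step 3.* Since $X_s^*\in[0,\Gamma]$, inequalities (A-1) and (A-2) give the unconditional bound
$$\|\tilde X_s-X_s^*\|_4\le Km_s. \tag{A-3}$$

*Step 4.* Write $\hat T(A)-T(A)=E_1+E_2+E_3$, where
$$E_1=\sum_sy_se^{X_s^*}-T(A),\qquad E_2=\Lambda^2(w)-\sum_sw_sX_s^*,$$
$$E_3=\sum_sy_s\Big\{e^{\tilde X_s}(1+X_s^*-\tilde X_s)-e^{X_s^*}\Big\}.$$

The term $E_1$ is a sum of at most $r_t$ independent centred variables, each bounded by $4e^\Gamma$. Hence $\|E_1\|_2\le K\sqrt{r_t}$.

By B3, the inequalities $0\le y_s\le w_s\le Kc_s$ always hold, so $\Omega(w)\le K\Omega_t$. Given the reserved cases, $w$ is independent of the $Z_v^2$. Thus (A-1) and (A-2) give $\|E_2\|_2\le K\Omega_t$.

Taylor's formula gives $|E_3|\le K\sum_sc_s(\tilde X_s-X_s^*)^2$. By (A-3) and Lemma 2,
$$\|E_3\|_2\le K\sum_sc_sm_s^2\le K\Omega_t .$$

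Therefore $\|\hat T(A)-T(A)\|_2\le K(\sqrt{r_t}+\Omega_t)$ for every $A$.

*Step 5.* We have $T(A_1)=f_0\,r_t\,cfr(t)$ and $T(A_3)=f_0\,T(A_2)$, so
$$cfr(t)=\frac{T(A_1)\,T(A_2)}{r_t\,T(A_3)}.$$
Each $T(A_i)$ lies in $[DI\,r_{t-b},r_t]$, so projection does not increase the errors. By B3, $r_t\le(1+b\kappa^b)r_{t-b}$. On the cube $[DI\,r_{t-b},r_t]^3$, the function $T_1T_2/(r_tT_3)$ is therefore Lipschitz with constant $K/r_t$. This proves the upper bound.

*(ii)* For the lower bound, take the known $F$ in the first parameter point. Since $\beta=0$, the second point has the same $F$. For the upper bound, take $\hat\lambda=\lambda$, so that $\Delta=0$ and the condition $\sum_va_v=0$ is no longer needed. Without that condition, Lemmas 1 and 2 hold with $\beta=0$ by the same proofs, and the rest is unchanged. ∎

**Proof of the Corollary.** Put $\sigma_u^2=\sum_{v=t-u+1}^t1/c_v$. Let $x\in\mathcal C$, and let $\beta$ attain $[x]$. By the Cauchy–Schwarz inequality,
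$$\sum_{v>t-u}|x_v-\beta|\le\sigma_u\qquad(1\le u\le t). \tag{A-4}$$
For $1\le u\le t/2$, it follows that $X_t-X_{t-u}$ and $X_{t-u}-X_{t-2u}$ differ by at most $\sigma_{2u}$. Hence $X_t\le2\tau(u)+\sigma_{2u}$, and
$$\Omega_t^0\le\Omega_t\le\sum_{s\le t-u}c_s\tau(t-s)+(r_t-r_{t-u})\big(2\tau(u)+\sigma_{2u}\big). \tag{A-5}$$

*(i)* For fixed $u$, (A-5) and B3 give $\Omega_t\le2\tau(u)r_t+O(\sqrt{c_t})$. The vector $(\tau(t),0,\dots,0)$ gives $\Omega_t\ge\tau(t)r_t$. Since $r_t\to\infty$, both claims follow from Theorem 2.

*(ii)* Here $c_t\asymp r_t$. Take $x_{t-u}=\min\{\tau(u),c_{t-u}^{-1/2}\}$ and all other coordinates equal to zero. Then
$$\Omega_t^0\ge c_t\min\{\tau(u),c_{t-u}^{-1/2}\}. \tag{A-6}$$
So $\liminf_t\Omega_t^0/\sqrt{r_t}$ is at least a fixed multiple of $e^{\rho u/2}$, and $u$ is arbitrary.

*(iii)* Take $u=\lfloor\rho t/(\rho+2\theta)\rfloor$ and $\delta=e^{-\theta u}$. Then $u\asymp\log r_t$ and
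$$\tau(u)\asymp c_{t-u}^{-1/2}\asymp r_{t-u}^{-1/2}\asymp\sigma_u\asymp\delta\asymp r_t^{-\theta/(\rho+2\theta)}.$$

By (A-4), $X_t\le\tau(u)+u\beta+\sigma_u$. Also $\beta\le x_{t-u}+c_{t-u}^{-1/2}=O(\delta)$. Therefore $\Omega_t=O(r_tu\delta)$ and $\Omega_t^0=O(r_t\delta)$. The second of these bounds is matched by (A-6).

To match the first, take $x_v=\varepsilon\delta$ for $v>t-u$ and $x_v=0$ otherwise. Choosing $\beta=\varepsilon\delta$ shows that $[x]^2\le\varepsilon^2\delta^2r_{t-u}=O(\varepsilon^2)$. For $0\le k\le u$,
$$X_{t-k}=\varepsilon(u-k)e^{-\theta u}\le\frac{\varepsilon}{\theta}\,e^{-\theta k}.$$
Thus $x\in\mathcal C$ for a small constant $\varepsilon$, and $\Omega_t\ge c_t\,\varepsilon u\delta$.

*(iv)* Take $u=\lceil c_t^{1/(2\theta+1)}\rceil$, which is $o(t)$. Then $\sigma_{2u}\asymp\sqrt{u/c_t}\asymp u^{-\theta}$. Since $\theta>1$, (A-5) gives $\Omega_t=O(c_tu^{1-\theta})$.

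Conversely, take $x_v=\varepsilon u^{-\theta-1}$ for $v>t-u$ and $x_v=0$ otherwise. For a small constant $\varepsilon$ this vector is feasible with $\beta=0$, and $\sum_sc_sX_s\asymp c_tu^{1-\theta}$. Hence
$$\Omega_t\asymp\Omega_t^0\asymp\sqrt{c_tu^3}.$$
Since $r_t\asymp tc_t$, we obtain $\Omega_t/\sqrt{r_t}\asymp\sqrt{u^3/t}$, which is the stated power of $t$. ∎
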